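# Exact confidence intervals for secondary parameters following sequential tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** An exact pivot is constructed for one mean of a sequentially monitored multivariate normal process with unknown covariance matrix. It is computed by a backward recursion and is standard normal for every parameter value and every stopping time. The corrected pivot of Weng and Coad, by comparison, has an error $o(1/a)$ after averaging over the parameters, where $a$ is the boundary parameter. Under their conditions, the two pivots are asymptotically equivalent wherever the sample size is of order $a$. For their class of tests, enlarged to allow several primary responses and estimated variances, the mean square distance from the Student statistic and the relative change in interval length are at most of order $(\log a)/a$. The mean square rate is shown to be optimal among pivots that remain exact when the trial is cut short.

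## 1. Introduction

Consider a clinical trial which is stopped when the evidence on a primary response crosses a boundary. The final report will also contain confidence intervals for the means of other responses. If these are correlated with the primary one, the usual Student intervals do not have their nominal coverage. The error depends on the primary mean and on the covariance matrix, neither of which is known.

Most solutions are asymptotic. Woodroofe [17] corrected the natural pivot for a primary mean, and Whitehead, Todd and Hall [15] treated a secondary mean with a known covariance matrix. Hybrid resampling was developed by Chuang and Lai [1] and by Lai, Shih and Su [8]. For linear boundaries, Keener [6] obtained the first correction term at fixed parameter values.

Our starting point is Theorem 5 of Weng and Coad [14], which concerns bivariate normal data with an unknown covariance matrix. It states that a renormalised Student statistic has a $t$ distribution up to an error $o(1/a)$. The statement is very weak in the sense of Woodroofe [16], that is, the signed error is first integrated against a smooth density with compact support. At a given parameter value the error can be of order $a^{-1/2}$, as we show in Section 4.3.

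Finite-sample methods exist for related problems. Hall and Yakir [4] give procedures for a secondary parameter in a limiting Gaussian process model. Posch et al. [11] and Koning and van Meer [7] sequentialise the $t$ test, for stopping rules that observe only the successive $t$ statistics. A rule based on a correlated primary response is not of this kind. Martinez-Taboada and Ramdas [9, 12] obtain conservative intervals under martingale dependence which attain the normal-theory length to first order. They use a fixed horizon and a known bound on the range or the tails.

In this paper, we remove the error term altogether. The new pivot is exactly standard normal for any stopping rule, with no bound on the parameters, and its intervals agree to first order with those of [14]. For the tests studied there, we also determine the order of the price paid for exactness. We know of no earlier exact pivot for this problem which is asymptotically equivalent to the Student statistic.

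Several known ideas are used. Treating a conditional rejection probability as a martingale is the principle of Müller and Schäfer [10]; see also [7]. Martingales with odd increments are used for symmetric data by Ramdas et al. [13]. Spending a unit of variance through predictable weights is due to Fisher [2] and was developed for adaptive experiments by Hadad et al. [3]. Tracking a normal tail probability while spending the observed squares appears in [12]. What is added here is a recursion that is exact at all levels simultaneously and monotone in the parameter, together with a second-order analysis when the horizon is itself a boundary crossing time.

The pivot is defined in Section 2 and compared with the corrected pivot in Section 3. Section 4 applies the results to standard sequential tests, and Section 5 discusses their scope. The proofs are in Appendix A.

## 2. An exact pivot

### 2.1. The general method for symmetric responses

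Let $Y_1,Y_2,\ldots$ be adapted to a filtration $(\mathcal F_n)$ and let $N$ be a finite stopping time. Let $\lambda_n\ge0$ be $\mathcal F_{n-1}$-measurable weights, and let $\zeta$ be standard normal and independent of $\mathcal F_\infty$. With $\Phi$ and $\phi$ denoting the standard normal distribution function and density, put

$$g(z,d)=\Phi^{-1}\left\{\frac{\Phi(z)+\Phi(z+2d)}{2}\right\}.\tag{1}$$

For a trial value $t$ of the parameter, set $\zeta_N(t)=\zeta$ and

$$\zeta_{n-1}(t)=g\{\zeta_n(t),\lambda_n(t-Y_n)\},\qquad n=N,N-1,\ldots,1.\tag{2}$$

The pivot is $Z_N^*(t)=\zeta_0(t)$. It is smooth and nondecreasing in $t$, because $g$ is smooth and increasing in both arguments.

**Theorem 1.** *Suppose that, for each $n$, the conditional distribution of $Y_n$ given $\mathcal F_{n-1}$ is symmetric about $\theta_2$. Then $Z_N^*(\theta_2)$ is standard normal. More generally, on $\{N\ge n\}$, the conditional distribution of $\zeta_n(\theta_2)$ given $\mathcal F_n$ is standard normal.*

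The proof is in Appendix A.1. If $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$, it follows that

$$\mathcal I_N^*=\{t:|Z_N^*(t)|\le z_{\alpha/2}\}\tag{3}$$

is an interval with coverage probability exactly $1-\alpha$. If $r$ of the weights $\lambda_1,\ldots,\lambda_N$ are positive, the limits of $\Phi\{Z_N^*(t)\}$ as $t\to-\infty$ and $t\to\infty$ are $2^{-r}\Phi(\zeta)$ and $1-2^{-r}\Phi(-\zeta)$. So the interval is bounded and nonempty once $2^{-r}\le\alpha/2$.

### 2.2. The normal model with unknown covariance matrix

From now on, $X_j=(X_{1j},\ldots,X_{pj})'$ are independent normal vectors with mean $\theta$ and positive definite covariance matrix $\Sigma$, where $p\ge2$. Write $\omega=(\theta,\Sigma)$ and let $\Omega$ be the set of all such pairs. Take $\mathcal F_n=\sigma(X_1,\ldots,X_n)$ and $Y_j=X_{2j}$, which has mean $\theta_2$ and variance $\sigma_2^2$. Let $\hat\omega_n$ consist of the sample mean and the sample covariance matrix with divisor $n-1$. The Student statistic is

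$$T_n(t)=\sqrt n\,(t-\hat\theta_{n2})/\hat\sigma_{n2}.$$

The argument $t$ is omitted when it is the true value $\theta_2$.

As in [14], we consider stopping times $N=N_a$ for which there is a known measurable function $\rho\ge0$ such that

$$a/N\to\rho^2(\omega)\quad\text{in }P_\omega\text{-probability as }a\to\infty.\tag{4}$$

Here $N$ may depend on all of the components, and $\rho$ may depend on $\Sigma$. Choose integers $b=b_a$ with $b\ge\max(\log a,p+2)$ and $b=o(a)$. At time $n$, the final sample size is predicted by $\hat N_n=a/\rho^2(\hat\omega_n)$. Let $\lambda_n=0$ for $n\le b$, and

$$k_n=(\hat N_{n-1}-n)^++b,\qquad\lambda_n=\frac1{\hat\sigma_{n-1,2}\sqrt{k_n}},\qquad n>b,\tag{5}$$

with $\lambda_n=0$ if $k_n=\infty$. Thus $k_n$ is the predicted number of remaining observations plus a margin.

By Theorem 1,

$$E_\omega\{h(Z_N^*)\}=\int h\,d\Phi\tag{6}$$

for every bounded measurable $h$, every $\omega\in\Omega$ and every $a$. This identity takes the place of the expansion in Theorem 5 of [14]. It does not require (4), so a misspecified $\rho$ or a departure from the planned stopping rule has no effect on the coverage.

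## 3. Comparison with the corrected pivot

When $p=2$ and $\rho=\rho(\theta_1)$, the pivot of Weng and Coad is

$$Z_N^{\rm WC}=(T_N-\hat\mu)/\hat\tau,\qquad\hat\mu=\hat\kappa/\sqrt a,\qquad\hat\tau^2=1+\hat\kappa^2/a.$$

Here $\hat\kappa=-\hat\sigma_{N1}\hat\gamma\rho'(\hat\theta_{N1})$, where $\hat\gamma$ estimates the correlation $\gamma$. The corrections are truncated so that $\hat\mu\to0$ and $\hat\tau\to1$ uniformly in the data. We state our results in terms of $T_N$, which is defined for every $p$ and $\rho$.

**Theorem 2.** *Suppose that (4) holds at $\omega$ and that $\rho$ is positive and continuous at $\omega$. Then, for every $h>0$,*

$$\sup_{|t-\theta_2|\le h/\sqrt a}|Z_N^*(t)-T_N(t)|\to0$$

*in $P_\omega$-probability. The endpoints of $\mathcal I_N^*$ are therefore $\hat\theta_{N2}\pm z_{\alpha/2}\hat\sigma_{N2}/\sqrt N+o_p(a^{-1/2})$.*

The proof is in Appendix A.3. To obtain a rate, we need the test to stop close to its predicted time.

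**Condition A.** The function $\rho$ is positive and locally Lipschitz on $\Omega$. There is a constant $A$, which may depend on $\omega$, such that, for all large $a$, $b\le N\le Aa$ and

$$P_\omega(|N-\hat N_N|>Ab)\le Aa^{-4}.$$

In Section 4, this is verified for the tests in Section 4 of [14], with $b$ of order $\log a$.

**Theorem 3.** *Suppose that Condition A holds at $\omega$. Then*

$$E_\omega\{(Z_N^*-T_N)^2\}=O(b/a),\tag{7}$$

*and the length of $\mathcal I_N^*$ is*

$$\frac{2z_{\alpha/2}\hat\sigma_{N2}}{\sqrt N}\{1+O_p(b/a)\}.\tag{8}$$

The proof is in Appendix A.4. It also shows that, when $Z_N^{\rm WC}$ is defined, $E_\omega\{(Z_N^{\rm WC}-T_N)^2\}=O(1/a)$. Moreover, the interval of [14] satisfies (8) with $O_p(1/a)$ in place of $O_p(b/a)$. So the lengths of the exact and the corrected intervals have ratio $1+O_p(b/a)$, which corresponds to $O_p(b)$ observations.

The new pivot remains exact if the trial is ended before time $N$, for example on safety grounds. The next result shows that any pivot with this property incurs the logarithm, even when early termination is confined to the last part of the trial.

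**Theorem 4.** *Suppose that Condition A holds at $\omega=(\theta,\Sigma)$ with $b=O(\log a)$. Suppose also that $\rho$ depends only on the mean and is twice continuously differentiable near $\theta$. Fix $0<\beta<\rho^{-2}(\omega)$. For each $a$ and $n$, let $\tilde Z_n$ be a function of $X_1,\ldots,X_n$ and $\zeta$. Assume that $\tilde Z_\tau$ is standard normal under $(\theta,\Sigma')$ for every $\Sigma'$ and every stopping time $\tau$ with $\lfloor\beta a\rfloor\wedge N\le\tau\le N$. Then*

$$\liminf_{a\to\infty}\frac a{\log a}E_\omega\{(\tilde Z_N-T_N)^2\}>0.$$

The proof is in Appendix A.5. In particular, under these conditions the mean square in (7) is of exact order $(\log a)/a$.

## 4. Application to sequential tests

### 4.1. General

Let $q$ be locally Lipschitz on $\Omega$ and let $0<\epsilon<\epsilon_0$. With initial size $m_0=\lfloor a/\epsilon_0^2\rfloor$, maximum size $m_1=\lfloor a/\epsilon^2\rfloor$ and group size $m_a$, consider

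$$N=\inf\{n\ge m_0:\ m_a\text{ divides }n,\ nq(\hat\omega_n)\ge a\}\wedge m_1.\tag{9}$$

The rules in Section 4 of [14] have this form, with $m_a=1$ and $q$ a function of $\theta_1$.

**Proposition 5.** *If $m_a\le b$, then (9) satisfies Condition A at every $\omega\in\Omega$, with $\rho^2=\max\{\min(q,\epsilon_0^2),\epsilon^2\}$.*

The proof is in Appendix A.6.

For these rules, no external random number is needed if $m_0\ge b$. The ratio $(Y_1-Y_2)/(Y_3-Y_4)$ is standard Cauchy for every $\omega$. Hence

$$\zeta=\Phi^{-1}\left(\frac12+\frac1\pi\arctan\frac{Y_1-Y_2}{Y_3-Y_4}\right)\tag{10}$$

is standard normal. By Basu's theorem, it is independent of $(\hat\omega_b,X_{b+1},X_{b+2},\ldots)$. Apart from $\zeta$, the quantities $N$, $\hat\omega_N$ and $Z_N^*(t)$ depend on the data only through this sequence. Their joint distribution is therefore the same as with an external $\zeta$, which gives the following result.

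**Corollary 6.** *For the rule (9) with $m_a=O(\log a)$, take $b=\max(\lceil\log a\rceil,p+2,m_a)$ and define $\zeta$ by (10). Whenever $m_0\ge b$, the interval $\mathcal I_N^*$ is a function of the data alone and has coverage exactly $1-\alpha$ at every $\omega$. At every $\omega$, (7) and (8) hold with $b/a$ replaced by $(\log a)/a$.*

### 4.2. Three standard tests

The truncated sequential probability ratio test has $q=|\theta_1|$, and the repeated significance test has $q=\theta_1^2$. Corollary 6 covers all parameter values for both, including those at which $\rho$ has a corner. Theorem 4 applies with $\lfloor\beta a\rfloor=m_0$ whenever $q(\omega)<\epsilon_0^2$ and $q(\omega)\ne\epsilon^2$.

The triangular test with estimated variance has $q=\max(\theta_1/\sigma_1-c,\,3c-\theta_1/\sigma_1)$ for a constant $c>0$. Since $\rho$ then depends on $\sigma_1$, this test lies outside the theory in [14], as is noted there. Corollary 6 applies to it in the form (9). Theorems 1 and 2 apply without an initial sample of order $a$.

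### 4.3. Large groups

Under the conditions on $N$ stated in Theorem 5 of [14], the averaging over parameters cannot be dropped for $Z_N^{\rm WC}$. To see this, take $q=\theta_1^2$, $\epsilon<\theta_1<\epsilon_0$ and $m_a=\lceil a^{3/4}\rceil$. Then (4) holds and $N\ge m_0$. Let $a\to\infty$ through values for which the fractional part of $a/(\theta_1^2m_a)$ lies in $[1/3,2/3]$.

Outside an event of probability $o(1/a)$, we have $|\hat\omega_n-\omega|\le a^{-1/3}$ for all $n\ge m_0$. Then $a/\hat\theta_{n1}^2=a/\theta_1^2+o(m_a)$, so $N$ is the first multiple of $m_a$ above $a/\theta_1^2$, which is nonrandom. Also $\hat\kappa=-\sigma_1\gamma+o(1)$ outside the same event. Since $T_n$ has a $t$ distribution for fixed $n$,

$$P_\omega(Z_N^{\rm WC}\le0)=\frac12-\frac{\sigma_1\gamma}{\sqrt{2\pi a}}+o(a^{-1/2}).$$

For $Z_N^*$, this probability is exactly $1/2$.

## 5. Discussion

We have shown that an unknown covariance matrix does not prevent exact inference about a secondary mean, and that nothing is lost to first order. The results also cover two extensions proposed in Section 6 of [14], namely several primary responses and boundaries that use an estimated variance. For a third, in which the correlation changes with time, Theorem 1 gives exact coverage. After a linear change of coordinates, all of the results apply to the primary mean and to any other nonzero linear combination of the means.

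The interval depends on the order of the observations and on $\zeta$, even when (10) is used. Theorem 3 bounds the combined effect on the pivot, but we have not studied the length numerically for small $a$. Theorem 4 concerns the mean square distance of pivots which tolerate early termination. It leaves open whether a pivot that is exact for one fixed rule can achieve the rate $1/a$.

## Appendix A

Throughout, $a$ is large, and $c$ and $C$ denote positive constants which do not depend on $a$ and may change between appearances. Sums without limits run from $1$ to $N$, and $E_n$ denotes conditional expectation given $\mathcal F_n$.

### A.1. Properties of the recursion

**Proof of Theorem 1.** Put $d_j=\lambda_j(\theta_2-Y_j)$. Since $g(z,d)$ lies between $z$ and $z+2d$, the map $g(\cdot,d)$ is an increasing bijection of the real line. Fix $n$ and $z$, let $x_n=z$, and define $x_j$ for $j>n$ by $g(x_j,d_j)=x_{j-1}$. Then $x_j$ is $\mathcal F_j$-measurable, and $v_j=x_j+d_j$ is the unique solution of

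$$\tfrac12\{\Phi(v_j-|d_j|)+\Phi(v_j+|d_j|)\}=\Phi(x_{j-1}).$$

So $v_j$ depends only on $x_{j-1}$ and $|d_j|$. By the conditional symmetry of $d_j$,

$$E_{j-1}\{\Phi(x_j)\}=E_{j-1}\{\Phi(v_j-d_j)\}=\Phi(x_{j-1}).$$

Thus $\Phi(x_j)$, $j\ge n$, is a bounded martingale. On $\{N\ge n\}$, we have $\zeta_n\le z$ if and only if $\zeta\le x_N$. Optional stopping gives $P(\zeta_n\le z\mid\mathcal F_n)=E_n\{\Phi(x_N)\}=\Phi(z)$ on this event. □

**Lemma 7.** *Let $L=1+|z|$. For all $z$ and $d$, the partial derivatives of $g$ satisfy*

$$0<g_z\le1,\qquad g_d=g_z[1-\tanh\{d(z+d)\}],$$

*and*

$$|g(z,d)-(z+d)(1+d^2)^{-1/2}|\le Cd^4L^3.\tag{11}$$

*If $|d|L\le1$, then also*

$$\log g_z=-\tfrac12d^2+O(d^4L^4),\qquad g^2=z^2+2d(z+d)+O(d^2L^2).\tag{12}$$

*Proof.* Differentiating (1) gives $g_z=\{\phi(z)+\phi(z+2d)\}/\{2\phi(g)\}$ and $g_d=\phi(z+2d)/\phi(g)$. The formula for $g_d$ follows, and $g_z\le1$ because $\phi\circ\Phi^{-1}$ is concave.

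Let $v=z+d$ and $w=v(1+d^2)^{-1/2}$. Then $|g-v|\le|d|$ and $|w-v|\le|z|d^2+|d|$. These bounds prove (11) when $|d|L>1$.

Suppose that $|d|L\le1$. Within distance $2|d|$ of $v$, the density $\phi$ is comparable to $\phi(v)$, and $|\Phi^{(r)}|\le CL^{r-1}\phi(v)$ for $1\le r\le4$. By Taylor's theorem, both $\Phi(g)$ and $\Phi(w)$ equal

$$\Phi(v)-\tfrac12d^2v\phi(v)+O\{d^4L^3\phi(v)\}.$$

The mean value theorem now gives (11). Hence $g^2=v^2-v^2d^2+O(d^4L^4)$, which implies the second part of (12). The first part follows from the identity

$$\log g_z=\tfrac12(g^2-v^2)-\tfrac12d^2+\log\cosh(vd).\qquad\square$$

In the normal model, write

$$n_a=\frac a{\rho^2(\omega)},\qquad\eta_n=\frac{\theta_2-Y_n}{\sigma_2},\qquad S_n=\sum_{j\le n}\eta_j,\qquad\ell_n=\sigma_2\lambda_n,\qquad d_n=\ell_n\eta_n,$$

$$R_n=\prod_{j\le n}(1+d_j^2)^{-1/2},\qquad\Delta_n=\sqrt{n_a}\,R_{n-1}\ell_n-1.$$

Note that $\ell_n$ and $\Delta_n$ are $\mathcal F_{n-1}$-measurable. Iterating (11) gives, for $m\le N$,

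$$Z_N^*=R_m\zeta_m+\sum_{n\le m}R_nd_n+\sum_{n\le m}R_{n-1}e_n,\qquad|e_n|\le Cd_n^4(1+|\zeta_n|)^3.\tag{13}$$

We also have

$$R_nd_n=n_a^{-1/2}(1+\Delta_n)\eta_n+O(R_{n-1}|d_n|^3),\qquad R_n^2d_n^2=R_{n-1}^2-R_n^2.\tag{14}$$

Let $M$ be a square integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle$. Stopping it just before $\langle M\rangle$ exceeds $v$ and using Doob's inequality, we obtain

$$E\Big[\sup_nM_n^21_{\{\langle M\rangle_n\le v\}}\Big]\le4v.\tag{15}$$

The martingales below are square integrable for large $a$, because $\ell_n\le\sigma_2/\hat\sigma_{n-1,2}$ for $n>b$ and $b\to\infty$.

### A.2. Behaviour of the weights

Let $\xi_j$ list the entries of $X_j-\theta$ and $(X_j-\theta)(X_j-\theta)'-\Sigma$, and let $W_n=(1,\xi_1+\cdots+\xi_n)$. Then $\hat\omega_n=f(W_n/n)$ and $\omega=f(0)$, where

$$f(s,x,V)=\big(\theta+x,\ (\Sigma+V-xx')/(1-s)\big).$$

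If $N\le Aa$, Doob's inequality gives $E|W_N|^r=O(a^{r/2})$ for each $r\ge2$.

**Lemma 8.** *Let $\rho$ be positive and locally Lipschitz. There are a compact set $\mathcal K\subset\Omega$ and an event $G_0$, with $P(G_0^c)=O(a^{-4})$, on which $\hat\omega_n\in\mathcal K$ for all $n\ge b$ and*

$$|W_j-W_i|\le C\{b(j-i+b)\}^{1/2},\qquad0\le i\le j\le a^2.\tag{16}$$

*On $G_0$, for $b\le i\le j$, we have $ca\le\hat N_j\le Ca$, $|\hat\omega_j-\omega|\le C|W_j|/j$ and*

$$|\hat N_j-\hat N_i|\le\frac{Ca}j\left\{|W_j-W_i|+(j-i)\frac{|W_i|}i\right\}.\tag{17}$$

*Proof.* The trace of $(n-1)\Sigma^{-1}\hat\Sigma_n$ is $\chi^2_{p(n-1)}$, and its determinant is a product of $\chi^2_{n-i}$ variables, $1\le i\le p$. Chernoff bounds for these and for $\hat\theta_n$ give $P(\hat\omega_n\notin\mathcal K)\le e^{-4n}$ for all large $n$, provided that $\mathcal K\ni\omega$ is large enough. The sum over $n\ge b\ge\log a$ is $O(a^{-4})$.

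The $\xi_j$ are centred and subexponential. If $C$ is large, Bernstein's inequality shows that (16) fails for a given pair with probability $O(e^{-8b})$. There are $O(a^4)$ pairs.

The remaining claims hold because $f$ is Lipschitz on bounded sets with $s\le1/2$, while $\rho^{-2}$ is positive and Lipschitz on $\mathcal K$. □

Let $K_n=N-n+b$, the quantity that $k_n$ predicts, and let $L_n=1+|\eta_n|+|\zeta_n|$.

**Lemma 9.** *Under Condition A, there is an event $G\subseteq G_0$ with $P(G^c)=O(a^{-4})$ for which the following hold:*

(i) *on $G$, $N\ge ca$, $|N-n_a|\le C(b+|W_N|)$ and $|\hat\omega_N-\omega|\le C|W_N|/a$;*

(ii) *on $G$, $k_n/K_n$ and $\ell_n^2K_n$ lie in $[c,C]$ for $b<n\le N$;*

(iii) *if $M$ is as in (15) and $\langle M\rangle_n\le C/K_n$ for $n\le N$ on $G$, then $E(1_G\sum M_n^2)=O(\log a)$;*

(iv) *$E(1_G\sum\ell_n^2L_n^r)=O(\log a)$ for each $r\ge0$;*

(v) *on $G$, $R_n^2\le CK_n/a$ and $|\Delta_n|\le C$ for $n\le N$;*

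(vi) *$E(1_G\sum\Delta_n^2)=O(b)$.*

*Proof.* Begin with $G=G_0\cap\{|N-\hat N_N|\le Ab\}$; this event will be reduced slightly in the proof of (v). Part (i) follows from Lemma 8.

For (ii), define, for $b<n\le N$,

$$\delta_n=\frac{b+|W_N-W_{n-1}|}{K_n}+\frac{|W_{n-1}|}n.$$

Since $|k_n-K_n|\le|\hat N_{n-1}-N|$, (17) and (16) give, on $G$,

$$|k_n/K_n-1|\le C\delta_n,\qquad\delta_n\le C\sqrt b\,(K_n^{-1/2}+n^{-1/2}).\tag{18}$$

So $k_n\le CK_n$. Also $k_n\ge K_n/2$ unless $K_n\le Cb$ or $n\le Cb$. In the first case $k_n\ge b\ge cK_n$, and in the second both $k_n$ and $K_n$ are of order $a$. Since $\ell_n^2=\sigma_2^2/(\hat\sigma_{n-1,2}^2k_n)$, Lemma 8 now yields (ii) and

$$|\ell_n^2K_n-1|\le C\delta_n.\tag{19}$$

For (iii), note that $K_n$ takes each integer value $r\in[b,Aa+b]$ at most once. By (15), the corresponding term contributes at most $C/r$.

For (iv), Theorem 1 shows that, on $\{N\ge n\}$, the pair $(\eta_n,\zeta_n)$ is standard bivariate normal given $\mathcal F_{n-1}$. As $\ell_n\le1$ on $G$, the expectation is at most

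$$CE\Big\{\sum\min(\ell_n^2,1)\Big\}\le C\log a+CaP(G^c).$$

For (v), let

$$M_n=\sum_{j\le n}[\log(1+d_j^2)-E_{j-1}\{\log(1+d_j^2)\}],\qquad D_n=\log(n_aR_n^2/K_n).$$

Then $D_b=\log(n_a/N)$ and $D_n-D_{n-1}=\log(1+1/K_n)-\log(1+d_n^2)$. Since $E_{j-1}\{\log(1+d_j^2)\}=\ell_j^2+O(\ell_j^4)$ and $1/K_j\le\delta_j$, it follows from (19) that, on $G$,

$$|D_n|\le|\log(n_a/N)|+|M_n|+C\sum_{j=b+1}^n\frac{\delta_j}{K_j},\qquad b\le n\le N.\tag{20}$$

The first term is bounded by (i). The last is bounded by (18), because $j^{-1/2}K_j^{-1}\le j^{-3/2}+K_j^{-3/2}$.

To bound the middle term, observe that $|M_j-M_{j-1}|\le\ell_j^2(1+\eta_j^2)$. Hence

$$E_{j-1}[\exp\{s(M_j-M_{j-1})\}]\le\exp(Cs^2\ell_j^4)\quad\text{if }|s|\ell_j^2\le1/4.$$

On $G$, we have $\ell_j^2\le C/b$ and $\sum\ell_j^4\le C/b$. Take $s=\pm cb$ with $c$ small, and stop the exponential supermartingale just before $|s|\ell_j^2$ first exceeds $1/4$. The maximal inequality gives

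$$P\Big(G,\ \max_{n\le N}|M_n|>x\Big)\le2e^{-cbx+Cb},$$

which is $O(a^{-4})$ for a large constant $x$. Remove this event from $G$. Then $|D_n|\le C$ on $G$. For $n>b$,

$$(1+\Delta_n)^2=e^{D_{n-1}}K_{n-1}\ell_n^2,\tag{21}$$

while $R_n=1$ and $\Delta_n=-1$ for $n\le b$. This proves (v).

For (vi), we first show that

$$E\Big(1_G\sum_{n=b+1}^N\delta_n^2\Big)=O(b).\tag{22}$$

The terms $b^2/K_n^2$ contribute $O(b)$, and the terms $|W_{n-1}|^2/n^2$ contribute $O(\log a)$. For the remaining terms, let $C_1$ be the upper bound in (ii). For an integer $r\ge b$, define the stopping time

$$\tau_r=\inf\{n\ge b:k_{n+1}\le C_1r\}\wedge\lceil Aa\rceil.$$

On $G$, if $b<n\le N$ and $K_n=r$, then (ii) gives $\tau_r\le n-1$ and $N-\tau_r\le K_{\tau_r+1}\le Cr$. So

$$|W_N-W_{n-1}|\le2\max_{i\le Cr}|W_{\tau_r+i}-W_{\tau_r}|.$$

The right side has second moment $O(r)$, by the strong Markov property and Doob's inequality. Dividing by $r^2$ and summing over $r\le Aa$ proves (22).

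We now use Copson's inequality ([5], Theorem 331), which states that $\sum_{r\ge1}(\sum_{i\ge r}x_i/i)^2\le4\sum_{r\ge1}x_r^2$ for nonnegative $x_r$. Applied to (20), with the terms indexed by $K_j$, it gives, on $G$,

$$\sum_{n=b}^ND_n^2\le C\Big\{\frac{(N-n_a)^2}a+\sum M_n^2+\sum_{n=b+1}^N\delta_n^2\Big\}.$$

Here $\langle M\rangle_n\le C\sum_{j\le n}\ell_j^4\le C/K_n$ on $G$. So the right side has expectation $O(b)$ on $G$, by (i), (iii) and (22). Finally, (19) and (21) give $|\Delta_n|\le C(|D_{n-1}|+\delta_n)$ for $n>b$, and (vi) follows. □

### A.3. Proof of Theorem 2

The function $Z_N^*(\theta_2+h/\sqrt a)$ is monotone in $h$. The function $T_N(\theta_2+h/\sqrt a)$ is linear in $h$, with a slope that converges in probability to a positive constant. It therefore suffices to treat one real $h$ at a time.

Let $\omega_a$ be obtained from $\omega$ by adding $h/\sqrt a$ to $\theta_2$. The laws of $\zeta$ and the first $\lceil2n_a\rceil$ observations under $\omega$ and $\omega_a$ are mutually contiguous. So $N/n_a\to1$ under $\omega_a$ as well, and it is enough to prove that $Z_N^*-T_N\to0$ under $\omega_a$. From here on, the pivots and the $\eta_n$ are evaluated at the true mean under $\omega_a$, while $n_a$ is unchanged.

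Fix $0<\delta<1$ and let $m=\lfloor(1-\delta)n_a\rfloor$. Since $\sup_{n\ge b}|\hat\omega_n-\omega|\to0$ in probability, we have $\ell_n^2(n_a-n)=1+o_p(1)$ uniformly in $b<n\le m$. Kolmogorov's inequality then gives, uniformly in $n\le m$,

$$-\log R_n^2=\sum_{j\le n}\frac{\eta_j^2}{n_a-j}+o_p(1)=-\log(1-n/n_a)+o_p(1).$$

Hence $R_m^2\to\delta$ and $n_a^{-1}\sum_{n\le m}\Delta_n^2\to0$ in probability. By (14) and (15),

$$\sum_{n\le m}R_nd_n=n_a^{-1/2}S_m+o_p(1).$$

On $\{N\ge m\}$, Theorem 1 and the bound in (13) give $\sum_{n\le m}|e_n|=O_p(1/a)$. So, on this event,

$$Z_N^*=n_a^{-1/2}S_m+\sqrt\delta\,\zeta_m+o_p(1).$$

Also $T_N=n_a^{-1/2}S_{\lfloor n_a\rfloor}+o_p(1)$, again by Kolmogorov's inequality. Up to $o_p(1)$, the difference $Z_N^*-T_N$ is thus a sum of two terms with second moments at most $\delta+o(1)$. Letting $\delta\to0$ completes the proof. □

### A.4. Proof of Theorem 3

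*The mean square.* Use (13) with $m=N$. By Lemma 9(v), $E(1_GR_N^2\zeta^2)=O(b/a)$. On $G$, we have $R_{n-1}\ell_n\le Ca^{-1/2}$, so that

$$\Big(\sum R_{n-1}e_n\Big)^2\le\frac Ca\Big(\sum\ell_n^3L_n^7\Big)^2\le\frac Ca\Big(\sum\ell_n^4\Big)\Big(\sum\ell_n^2L_n^{14}\Big).$$

By Lemma 9(ii) and (iv), the right side has expectation $O(1/a)$ on $G$.

Given $\mathcal F_{n-1}$, the variable $R_nd_n-n_a^{-1/2}\eta_n$ is an odd function of $\eta_n$, and so is a martingale difference. By (14), its conditional variance is at most $C\min(1,\,a^{-1}\Delta_n^2+R_{n-1}^2\ell_n^6)$. Therefore

$$E\Big\{\Big(\sum R_nd_n-n_a^{-1/2}S_N\Big)^2\Big\}\le\frac CaE\Big\{1_G\sum(\Delta_n^2+\ell_n^4)\Big\}+CaP(G^c)=O(b/a).$$

Next, $Z_N^*$ and $n_a^{-1/2}S_N$ have bounded fourth moments, and $E(T_N^4)\le\sum_{b\le n\le Aa}E(T_n^4)=O(a)$. So $G^c$ contributes $O(a^{-3/2})$ to the second moment of each of them. On $G$, Lemma 9(i) gives $|T_N-n_a^{-1/2}S_N|\le Ca^{-3/2}|S_N|(b+|W_N|)$. It follows that

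$$E\{(T_N-n_a^{-1/2}S_N)^2\}=O(1/a+b^2/a^2).\tag{23}$$

Together, these bounds prove (7).

The statements about $Z_N^{\rm WC}$ after Theorem 3 follow as well. Indeed, $\hat\kappa$ is bounded on $G$, the truncated corrections are bounded everywhere, and the $t$ quantile used in [14] is $z_{\alpha/2}+O(1/N)$.

*The length.* Since $Z_N^*=O_p(1)$, it suffices to prove that, for each fixed $h$,

$$\frac{dZ_N^*(t)}{dt}=\frac{\sqrt N}{\hat\sigma_{N2}}\{1+O_p(b/a)\}\tag{24}$$

uniformly in $t=\theta_2+\sigma_2u$ with $|u|\le h/\sqrt a$. We work on $G$, and all of the bounds below are uniform in $u$.

Write $\tilde d_n=\ell_n(\eta_n+u)$ and $\tilde\zeta_n=\zeta_n(t)$. Since $0<g_z\le1$ and $0<g_d\le2$, we have $|\tilde\zeta_n-\zeta_n|\le2|u|\sum\ell_j\le C$. Thus $|\tilde d_n|\le C\ell_nL_n$ and $1+|\tilde\zeta_n|\le CL_n$. By Lemma 9(iv),

$$\max_{n\le N}(\ell_nL_n^2)^6\le Cb^{-2}\sum\ell_n^2L_n^{12}=o_p(1).$$

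So, with probability tending to one, (12) applies at every $(\tilde\zeta_n,\tilde d_n)$.

Put $y_n=\tilde d_n(\tilde\zeta_n+\tilde d_n)$, and define $F_n$ by $\prod_{j\le n}g_z(\tilde\zeta_j,\tilde d_j)=R_{n-1}e^{F_n}$. The chain rule and Lemma 7 give

$$\sqrt{n_a}\,\sigma_2\frac{dZ_N^*(t)}{dt}=\sum(1+\Delta_n)e^{F_n}(1-\tanh y_n).\tag{25}$$

By (12),

$$F_n=-uM_n'+O\Big(\ell_n^2L_n^2+\sum_{j\le n}\ell_j^4L_j^8\Big),\qquad M_n'=\sum_{j\le n}\ell_j^2\eta_j,$$

where we have used $u^2\ell_j^2\le C\ell_j^4$. Lemma 9(iii) gives $\sum(M_n')^2=O_p(\log a)$. Hence $|u|\max|M_n'|=o_p(1)$ and $|u|\sum|M_n'|=O_p(\sqrt{\log a})$. For the other terms, we use Lemma 9(iv) with $\ell_j^2\le C/b$ and $(N-j+1)\ell_j^2\le C$. The result is

$$\max_{n\le N}|F_n|=O_p(1),\qquad\sum|F_n|=O_p(b).$$

So the factors $e^{F_n}$ may be removed from (25) at a cost of $O_p(b)$.

Next, $\sum y_n^2=O_p(b)$ by Lemma 9(iv). With Lemma 9(vi), this shows that $\sum|\Delta_ny_n|$ and $\sum|y_n-\tanh y_n|$ are $O_p(b)$. The second part of (12) telescopes to give

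$$2\sum y_n=\tilde\zeta_0^2-\zeta^2+O\Big(\sum\ell_n^2L_n^4\Big)=O_p(b).$$

Consequently, (25) equals $N+\sum\Delta_n+O_p(b)$.

It remains to evaluate $\sum\Delta_n$. By (14) and Lemma 9(iv) and (v),

$$n_a=n_aR_N^2+\sum\frac{(1+\Delta_n)^2\eta_n^2}{1+d_n^2}=\sum(1+\Delta_n)^2\eta_n^2+O_p(b).$$

By (15) and Lemma 9(v) and (vi), $\sum(2\Delta_n+\Delta_n^2)(\eta_n^2-1)=O_p(\sqrt b)$ and $\sum\Delta_n^2=O_p(b)$. Therefore

$$2\sum\Delta_n=n_a-\sum\eta_n^2+O_p(b).$$

Let $x=N/n_a$ and $s=\hat\sigma_{N2}^2/\sigma_2^2$, so that $\sum\eta_n^2=Ns+O_p(1)$. We have shown that

$$\frac{\sigma_2}{\sqrt{n_a}}\frac{dZ_N^*(t)}{dt}=x+\frac{1-xs}2+O_p(b/a).$$

The functions $x+(1-xs)/2$ and $\sqrt{x/s}$ have the same value and gradient at $(1,1)$. Since $(x-1)^2+(s-1)^2=O_p(b/a)$ by Lemma 9(i), this proves (24). □

### A.5. Proof of Theorem 4

Write $\tilde Z=\tilde Z_N$, $m=\lfloor\beta a\rfloor$ and $\mathcal E=E\{(\sqrt{n_a}\,\tilde Z-S_N)^2\}$. By (23), it suffices to show that $\mathcal E\ge c\log a$.

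Let $\chi_n=\sqrt2\exp(-\eta_n^2/2)-1$. Then $1+\chi_n$ is the likelihood ratio for $X_n$ of $\omega'=(\theta,\Sigma')$ to $\omega$, where $(\Sigma')^{-1}$ is obtained by adding $\sigma_2^{-2}$ to the $(2,2)$ entry of $\Sigma^{-1}$. Thus

$$|\chi_n|\le1,\qquad E(\chi_n)=0,\qquad E\{\chi_n(X_n-\theta)\}=0,\qquad E(\chi_n\eta_n^2)=-\tfrac12.\tag{26}$$

For $r=1,2$ and $n\ge m$, let $B_n^{(r)}$ be the integral of $\tilde Z_{n\wedge N}^r$ over the distribution of $\zeta$. By hypothesis, its expectation is the same at all bounded stopping times $\tau\ge m$, under both $\omega$ and $\omega'$. So it is a martingale under both, and subtracting the two martingale identities gives $E_{n-1}(\chi_nB_n^{(r)})=0$ for $n>m$. Since $N$ is bounded, $B_n^{(r)}=E_n(\tilde Z^r)$. With $B_n=E_n(\tilde Z)$ for all $n\ge0$, we conclude that

$$E_{n-1}\{\chi_n(\tilde Z-B_{n-1})^2\}=0,\qquad n>m.\tag{27}$$

Define $Q_n=\sum_{j\le n}H_j\chi_j$, where $H_n=1/k_n$ if $m<n\le N$ and $|Q_{n-1}|\le1$, and $H_n=0$ otherwise. Then $Q$ is a martingale with $|Q_n|\le2$. By Lemma 9(ii) and (iii),

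$$E(Q_N^2)\le E\Big(\sum H_n^2\Big)\le\frac Cb,\qquad E\Big(\sum Q_n^2\eta_n^2\Big)\le2E\Big\{\sum(Q_{n-1}^2+H_n^2)\Big\}\le C\log a.\tag{28}$$

Multiply (27) by $H_n$, sum over $n$ and take expectations. The orthogonality of martingale increments yields

$$E\Big\{\sum Q_n(B_n-B_{n-1})^2+Q_N(\tilde Z-B_N)^2\Big\}=0.$$

Put $r_n=\sqrt{n_a}(B_n-B_{n-1})-\eta_n$ and $r_*=\sqrt{n_a}(\tilde Z-B_N)$, so that $\mathcal E=E(\sum r_n^2+r_*^2)$. Expanding the squares and applying the Cauchy–Schwarz inequality with (28), we obtain

$$-E\Big(\sum Q_n\eta_n^2\Big)\le C(\mathcal E\log a)^{1/2}+2\mathcal E.\tag{29}$$

By (26) and the identity $\sum Q_{n-1}=\sum(N-n)H_n\chi_n$, the left side of (29) equals

$$\tfrac12E\Big(\sum H_n\Big)-E(NQ_N).$$

Consider the first term. By Lemma 9(i), (28) and Doob's inequality, with probability tending to one $G$ occurs, $N-m\ge ca$ and $\max|Q_n|\le1$. In that case, $\sum H_n\ge c\sum_{m<n\le N}K_n^{-1}\ge c\log a$. So the first term is at least $c\log a$.

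For the second term, let $\nu=\rho^{-2}$, regarded as a function of the mean, and put

$$V=N-n_a-\frac{\nabla\nu(\theta)'}{\nu(\theta)}\sum(X_n-\theta).$$

By (26), $E(NQ_N)=E(VQ_N)$. On $G$, we have $N=a\nu(\hat\theta_N)+O(b)$, so Taylor's theorem and Lemma 9(i) give $|V|\le C(b+|W_N|^2/a)$. As $E(V^4)=O(a^4)$, the event $G^c$ contributes $O(1)$ to $E(V^2)$. Hence $E(V^2)=O(b^2)$, and (28) gives $|E(NQ_N)|\le C\sqrt b=O(\sqrt{\log a})$.

The left side of (29) is therefore at least $c\log a$, which forces $\mathcal E\ge c\log a$. □

### A.6. Proof of Proposition 5

Clearly $\rho$ is positive and locally Lipschitz, $b\le N\le a/\epsilon^2$, and $a/\epsilon_0^2\le\hat N_n\le a/\epsilon^2$. Either $N=m_1$ or $q(\hat\omega_N)\ge a/N$, and in both cases $\hat N_N\le N+1$.

For the reverse inequality, if $N<m_0+m_a$, then $\hat N_N\ge N-b$. Otherwise, the test continued at an inspection time $n\ge m_0$ with $N-m_a\le n<N$. Then $q(\hat\omega_n)<a/n$ and $\epsilon^2\le a/n$, so that $\hat N_n\ge n\ge N-b$. On $G_0$, (16) and (17) give $|\hat N_N-\hat N_n|\le Cb$. Thus $|N-\hat N_N|\le Cb$ on $G_0$, and the result follows from Lemma 8. □

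## References

[1] Chuang, C.-S. and Lai, T. L. (2000). Hybrid resampling methods for confidence intervals. *Statist. Sinica* **10**, 1–50.

[2] Fisher, L. D. (1998). Self-designing clinical trials. *Statist. Med.* **17**, 1551–1562.

[3] Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA* **118**, e2014602118.

[4] Hall, W. J. and Yakir, B. (2003). Inference about a secondary process following a sequential trial. *Biometrika* **90**, 597–611.

[5] Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

[6] Keener, R. (2006). Multivariate sequential analysis with linear boundaries. *IMS Lecture Notes Monogr. Ser.* **50**, 58–79.

[7] Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

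[8] Lai, T. L., Shih, M.-C. and Su, Z. (2009). Tests and confidence intervals for secondary endpoints in sequential clinical trials. *Biometrika* **96**, 903–915.

[9] Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[10] Müller, H.-H. and Schäfer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. *Statist. Med.* **23**, 2497–2508.

[11] Posch, M., Timmesfeld, N., König, F. and Müller, H.-H. (2004). Conditional rejection probabilities of Student's $t$-test and design adaptations. *Biom. J.* **46**, 389–403.

[12] Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

[13] Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

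[14] Weng, R. C. and Coad, D. S. (2006). Corrected confidence intervals for secondary parameters following sequential tests. *IMS Lecture Notes Monogr. Ser.* **50**, 80–104.

[15] Whitehead, J., Todd, S. and Hall, W. J. (2000). Confidence intervals for secondary parameters following a sequential test. *J. Roy. Statist. Soc. Ser. B* **62**, 731–745.

[16] Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* **14**, 1049–1067.

[17] Woodroofe, M. (1992). Estimation after sequential testing: a simple approach for a truncated sequential probability ratio test. *Biometrika* **79**, 347–353.
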